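# Tight Round Lower Bounds for Local Push Solvers of Graph Diffusion Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local solvers for Personalized PageRank (PPR) and Katz centrality repeatedly push the residual of nodes that exceed a threshold. LocalGD pushes all such nodes at once. It was proposed as a parallel replacement for sequential push, with the same $O(1/(\alpha\epsilon))$ work. We show that in the worst case it gains only a constant factor from parallelism: for all $\alpha\le1/2$ and $\epsilon\le1/200$, there is a planar graph on which it runs for $\Omega(1/(\alpha\epsilon))$ rounds. With integer edge weights, the same bound holds for every schedule of full pushes. On $d$-regular graphs, with $\alpha\le1/2$ fixed and $d$ a large constant, we determine the exact exponent of $1/\epsilon$ in the number of rounds, for both PPR and Katz. On these graphs, deciding whether a node belongs to the support of LocalGD's output is P-complete. The obstacle is the push rule and not the diffusion problem, since a soft threshold reaches the same stop condition in $O(\alpha^{-1}\log(1/\epsilon))$ rounds.

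## 1 Introduction

Graph diffusion equations (GDEs) score the nodes of a graph by their proximity to a source $s$. Two standard examples are the linear systems for PPR and Katz centrality,
$$(I-(1-\alpha)AD^{-1})f=\alpha e_s,\qquad (I-\alpha_{\rm Katz}A)f=e_s. \tag{1}$$
The push method of Andersen, Chung and Lang [1] approximates the first with work at most $1/(\alpha\epsilon)$, whatever the size of the graph. It updates one node at a time.

Bai, Zhou, Yang and Xiao [2] identify this sequential behavior as a main limitation of local solvers. Their solver LocalGD updates all active nodes simultaneously, keeps the same work bound, and performs well on GPUs (see also [13, 16]). They express its work as $T\cdot\overline{\rm vol}(S_T)$, the number of rounds times the average active volume. Parallel hardware reduces only the second factor, so the possible speedup depends on $T$. The only worst-case bounds we know of are
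$$\Omega\big(\alpha^{-1}\log(1/\epsilon)\big)\le T\le 1/(\alpha\epsilon).$$
The left side is the iteration count of global gradient descent. The right side is the work bound itself.

We close this gap, which is exponential in $\log(1/\epsilon)$, at the upper end. **Our contributions are:**

– LocalGD needs $\Theta(1/(\alpha\epsilon))$ rounds in the worst case, for all $\alpha\le1/2$ and $\epsilon\le1/200$. The hard graph is planar, and its PPR vector has nearly the smallest possible participation ratio, the measure of localization used in [2]. A weighted version is hard for every schedule of full pushes.

– On $d$-regular graphs, for fixed $\alpha\le1/2$ and large constant $d$, we find the exact exponent of $1/\epsilon$ in $T$ for PPR and Katz. The lower bound holds for every schedule.

– In the same setting, predicting the output of push is P-hard for every schedule. Unless P = NC, no reimplementation can reproduce that output in polylogarithmic depth and polynomial work.

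– We examine three repairs. For fixed small $\alpha$, loosening the stop test by a factor up to about $1/(16\alpha)$ still leaves $\Omega_\alpha(1/\epsilon)$ rounds. A cap on the rounds preserves accuracy up to a factor of two. A soft threshold also preserves the stop condition.

*Proofs and a discussion of related work appear in the appendix.*

## 2 GDEs, Push Runs, and Existing Bounds

**Notations.** Graphs are undirected and connected. They are simple and unweighted unless stated otherwise. We write $A$ and $D$ for the adjacency and degree matrices, $P=D^{-1}A$, $\beta=1-\alpha$, and ${\rm vol}(S)=\sum_{u\in S}d_u$. The vector $Y_S$ equals $Y$ on $S$ and is zero elsewhere. Throughout, $\alpha,\epsilon\in(0,1)$.

**Personalized PageRank.** An estimate $x$ has residual $r=\alpha e_s-(I-\beta AD^{-1})x$. Node $u$ is *active* if $r_u\ge\alpha\epsilon d_u$. We measure both vectors in units of this threshold, setting $X=D^{-1}x/(\alpha\epsilon)$ and $Y=D^{-1}r/(\alpha\epsilon)$. Then
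$$Y=b-X+\beta PX,\qquad b=e_s/(\epsilon d_s), \tag{2}$$
and $u$ is active exactly when $Y_u\ge1$. The exact solution is $X^*=(I-\beta P)^{-1}b$.

**Katz centrality.** Here [2] uses the threshold $r_u\ge\epsilon d_u$. On a $d$-regular graph with $\alpha_{\rm Katz}=\beta/d$, the scaling $X=x/(\epsilon d)$ gives (2) again. All our results on regular graphs therefore hold for Katz, with $\alpha=1-\alpha_{\rm Katz}d$.

**Definition 2.1** (Push run). Fix $\omega\in(0,1]$. An *$\omega$-push run* starts at $X^{(0)}=0$. In round $t=0,1,\dots$ it chooses any nonempty set $S_t$ of active nodes and sets
$$X^{(t+1)}=X^{(t)}+\omega Y^{(t)}_{S_t}.$$
It ends, after $T$ rounds, when no node is active. Its *work* is $\sum_t{\rm vol}(S_t)=T\cdot\overline{\rm vol}(S_T)$. The increase of $X_u$ is the *amount* of the push at $u$. *LocalGD* is the run in which $\omega=1$ and $S_t$ contains all active nodes.

The choice of $S_t$ may use complete knowledge of the graph. The definition includes queue-based and greedy push, and LocalSOR with $\omega\le1$. After a change of $\alpha$, it also includes the lazy push of [1] (see [16]).

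Every run keeps $Y\ge0$, and hence $X\le X^*$. The mass $\sum_ud_uY_u$ starts at $1/\epsilon$ and falls by at least $\alpha\omega\,{\rm vol}(S_t)$ in round $t$. This gives the known bound [1, 2]
$$T\le\text{work}\le 1/(\omega\alpha\epsilon). \tag{3}$$

## 3 Round Lower Bounds via Chain Reactions

### 3.1 The work bound is also the round bound

**Theorem 3.1** (Round complexity of LocalGD for PPR). *Let $\alpha\le1/2$ and $\epsilon\le1/200$.*

1. *There is a planar graph with at most $1/\epsilon$ edges, and a source in it, on which LocalGD has*
$$T\ge\frac1{1050\,\alpha\epsilon}.$$
2. *There is a graph with positive integer edge weights of total at most $1/\epsilon$, and a source in it, on which every $1$-push run satisfies the same bound.*

The graph is a binary tree with a long spine, whose internal nodes are all joined to the source. The first push leaves these nodes slightly below the threshold, except for the root. A wave then moves down the spine at one node per round. At the end it spreads through a complete binary tree and reactivates the source, which recharges the spine. Each lap takes $\Omega(1/\epsilon)$ rounds and loses only an $O(\alpha)$ fraction of the mass, so there are $\Omega(1/\alpha)$ laps.

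**Corollary 3.2** (Localization does not imply parallelism). *On the planar graph of Theorem 3.1, LocalGD has $\overline{\rm vol}(S_T)\le1050$, while the unnormalized participation ratio of the PPR vector is $\|f\|_2^4/\|f\|_4^4=1+O(\epsilon)$.*

No nonzero vector has ratio below $1$.

### 3.2 Regular graphs and arbitrary schedules

The source in Theorem 3.1 has degree $\Theta(1/\epsilon)$. A degree bound changes the exponent of $1/\epsilon$, but the number of rounds stays polynomial. For $d\ge3$, let $\lambda$ be the smaller root of
$$\beta(d-1)z^2-dz+\beta=0,\qquad\text{and put}\qquad \kappa=\frac{\ln(d-1)}{\ln(1/\lambda)}.$$
The quadratic is positive at $\beta/d$ and negative at $\beta/(d-1)$, so
$$\beta/d<\lambda<\beta/(d-1). \tag{4}$$
Thus $0<\kappa<1$. Moreover $\kappa\to1$ as $d\to\infty$ or $\alpha\to0$.

**Theorem 3.3** (Exact exponent on regular graphs, for PPR and Katz).

1. *On every $d$-regular graph with $d\ge3$, LocalGD has*
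$$T\le\lceil\alpha^{-1}\ln(1/\epsilon)\rceil+8d\,\alpha^{-2}\epsilon^{-\kappa}.$$
2. *Let $\alpha\le1/2$, $\omega\in(0,1]$ and $d\ge10^6/\omega^2$. For every $\epsilon'\le d^{-3}$ there are $\epsilon\in[\epsilon'/(8d),\epsilon']$, a $d$-regular graph and a source on which every $\omega$-push run has*
$$T\ge\lfloor d^{-5}\epsilon^{-\kappa}\rfloor.$$

### 3.3 Predicting the output is P-hard

One might hope to compute the result of a run without simulating its rounds. The next theorem rules out doing so in polylogarithmic depth and polynomial work, unless P = NC.

**Theorem 3.4** (P-hardness of push, for PPR and Katz). *Fix rational $\alpha\le1/2$ and $\omega\in(0,1]$, and an integer $d\ge10^6/\omega^2$. The input is a $d$-regular graph on $n$ nodes, two nodes $s,v$, and a rational $\epsilon\ge n^{-2}$. It is P-hard under logspace reductions to distinguish these cases:*

- *every $\omega$-push run ends with $X_v=0$;*
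- *every $\omega$-push run ends with $X_v\ge\omega$.*

*In particular, deciding whether $v$ is in the support of LocalGD's output is P-complete.*

By contrast, the exact solutions of (1) can be computed in NC by matrix inversion [5].

## 4 Applications to Stop Rules and Solver Design

In Theorem 3.1 the active residuals barely exceed the threshold. This suggests keeping the push threshold but stopping as soon as $\|Y\|_\infty<K$, for some slack $K>1$. No absolute constant $K$ is enough.

**Theorem 4.1** (A looser stop test does not help). *There is an absolute constant $C$ with the following property. Let $K\ge2$ be an integer, $\alpha\le1/(16K)$ and $\epsilon\le K^{-CK}$. Then on some graph LocalGD has $\|Y^{(t)}\|_\infty\ge K$ for all $t\le K^{-CK}/\epsilon$.*

The restriction $K=O(1/\alpha)$ is necessary, as the next statement shows.

**Proposition 4.2** (Capping the rounds). *On every graph, if LocalGD is stopped after $t_0=\lceil\alpha^{-1}\ln(1/\epsilon)\rceil$ rounds, or ends earlier, then*
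$$0\le Y\le X^*-X\le 2/\alpha.$$
*In particular, $\|D^{-1}(f-x)\|_\infty\le2\epsilon$ for PPR.*

For fixed small $\alpha$, the slack needed for logarithmically many rounds is therefore $\Theta(1/\alpha)$. The long runs of Section 3 are spent on the residual condition, after the estimate is already accurate.

To obtain the residual condition quickly, push only the excess over a level $\theta$. This is the soft threshold underlying local ISTA [8], combined with the familiar device of halving the level. Put $J=\lceil\log_2(1/\epsilon)\rceil$ and run:
$$\text{for }\theta=2^J,2^{J-1},\dots,\tfrac12:\quad\text{repeat }\lceil2/\alpha\rceil\text{ times}\quad X\leftarrow X+(Y-\theta)_+. \tag{5}$$

**Proposition 4.3** (Soft thresholds). *On every graph, (5) ends with $0\le Y<1$, after $O(\alpha^{-1}\log(2/\epsilon))$ rounds and $O(1/(\alpha\epsilon))$ work.*

For $\alpha\le1/2$ and $\epsilon\le1/4$, this round count is optimal among solvers that move at most the current residual of each node per round. Such a solver retains mass at least $\beta^t/\epsilon$, and on a single edge it must bring the mass below $2$.

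## 5 Limitations and Conclusion

Our bounds are worst-case statements about push runs. They do not conflict with the GPU experiments of [2], and they are not lower bounds for approximating PPR by other means. We do not treat $\omega>1$ or momentum. The results on regular graphs need a large constant degree, which we have not optimized, and they are tight in the exponent of $\epsilon$ only. The bound $\Omega(1/(\alpha\epsilon))$ for all schedules uses edge weights. We do not know whether it holds for all schedules on simple graphs.

Within these limits, the work bound of LocalGD is also its worst-case number of rounds up to a constant, and its output is P-complete to predict. A logarithmic round guarantee requires a change to the solver, such as a cap or a soft threshold.

## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] J. Bai, B. Zhou, D. Yang, Y. Xiao. Faster local solvers for graph diffusion equations. NeurIPS, 2024. arXiv:2410.21634.

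[3] V. C. Barbosa, E. Gafni. Concurrency in heavily loaded neighborhood-constrained systems. ACM TOPLAS, 1989.

[4] A. Björner, L. Lovász, P. Shor. Chip-firing games on graphs. European J. Combin., 1991.

[5] L. Csanky. Fast parallel matrix inversion algorithms. SIAM J. Comput., 1976.

[6] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[7] K. Fountoulakis, D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138, 2026.

[8] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. W. Mahoney. Variational perspective on local graph clustering. Math. Program., 2019.

[9] L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. Theoret. Comput. Sci., 1982.

[10] E. Goles, M. Margenstern. Universality of the chip-firing game. Theoret. Comput. Sci., 1997.

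[11] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

[12] C. Moore, M. Nilsson. The computational complexity of sandpiles. J. Stat. Phys., 1999.

[13] J. Shun, F. Roosta-Khorasani, K. Fountoulakis, M. W. Mahoney. Parallel local graph clustering. PVLDB, 2016.

[14] Y.-C. Zhang. Scaling theory of self-organized criticality. Phys. Rev. Lett., 1989.

[15] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

[16] B. Zhou, Y. Sun, R. Babanezhad Harikandeh, X. Guo, D. Yang, Y. Xiao. Iterative methods via locally evolving set process. NeurIPS, 2024. arXiv:2410.15020.

## Appendix A. Related Work

**Parallel push.** The closest works are [13], which proves the $O(1/(\alpha\epsilon))$ work bound for synchronous push, and [2, 16], which analyze LocalGD through evolving sets. The round bounds in [2, 16] depend on the average fraction of residual that is active, a quantity determined by the run. We know of no earlier round lower bound polynomial in $1/\epsilon$ at fixed $\alpha$, and no earlier hardness result for the output of push.

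**Other local methods.** Recent algorithms reduce the work to $\tilde O(1/(\sqrt\alpha\,\epsilon))$ [6, 15], and to $\epsilon^{-1-o(1)}$ with idealized linear solves [11]. They are not push runs. The lower bound of [7] concerns the work of FISTA. Proposition 4.3 adapts ideas from [8] and from continuation methods such as [15], and we include it as a point of comparison.

**Sandpiles.** A full push is a toppling in a dissipative version of Zhang's sandpile [14]. The orientation invariant in Appendix B.1 comes from scheduling by edge reversal [3] and from chip-firing [4]. Simulating circuits by nodes just below a threshold is also a known idea [10, 12]. Those constructions prescribe the initial load of every node and use topplings of fixed size. Here all mass starts at one node, every push loses mass, and the amounts generally depend on the schedule.

## Appendix B. Missing Proofs

### B.1 Proofs of Theorem 3.1 and Corollary 3.2

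**The graphs.** Choose an integer $N\in\big(\frac{4\beta}{15\epsilon},\frac{5\beta}{18\epsilon}\big]$. This interval has length $\beta/(90\epsilon)>1$. With $a_0=1/(3\epsilon N)$, we have
$$6/5\le\beta a_0<5/4,\qquad N>2/(15\epsilon). \tag{6}$$
Choose $h$ with $N/5\le2^h<2N/5$.

Take a complete binary tree with internal levels $0,\dots,h$ and leaves at level $h+1$. Above its root attach a path of $N-2^{h+1}+1>N/5$ nodes, called the spine, and give each spine node one leaf child. The resulting rooted tree has $N$ internal nodes, each with two children. Join a new node $s$ to all internal nodes. The graph $G$ so obtained is planar and has $3N\le1/\epsilon$ edges. Note that $b_s=3a_0$.

Form $\hat G$ by merging each level of the complete binary tree into one node, with edge weights counting the merged edges. Nodes in the same level of $G$ have equally many neighbors in each class. Hence LocalGD on $G$ keeps $X$ constant on levels and coincides with LocalGD on $\hat G$. It suffices to prove the bound for every $1$-push run on $\hat G$.

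The internal nodes of $\hat G$ form a path of more than $N/5$ nodes, ending at the merged level $h$, which we call $z$. The transition matrix of $\hat G$ has three properties:

- $P_{sz}\ge1/5$;
- $P_{uw}\ge1/4$ for every edge $uw$ with $u\ne s$;
- $P_{uw}=1/4$ when $u$ is internal and $w$ is its parent.

**The amounts.** Order the nodes linearly by depth, with $s$ last, and write $\prec$ for this order. Put $a_u^{(0)}=a_0$ for all $u$, and define
$$a_u^{(k)}=\beta\sum_{w\prec u}P_{uw}a_w^{(k)}+\beta\sum_{w\succ u}P_{uw}a_w^{(k-1)}\qquad(k\ge1).$$
All these numbers are at most $a_0$.

Let $\eta=3\beta/(4-\beta)$, so that $\eta\le\beta$ and $\beta(\eta+3)/4=\eta$. Suppose $a_w^{(k-1)}\ge M$ for all $w$. Induction down the path gives $a_u^{(k)}\ge\eta M$ for internal $u$. All neighbors of the leaves and of $s$ are earlier internal nodes, so there $a_u^{(k)}\ge\beta\eta M$. Since $\beta\eta\ge1-7\alpha/3$ and $a_0\ge6/5$,
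$$a_u^{(k)}\ge(\beta\eta)^ka_0\ge1\quad\text{for all }u\text{ and }k\le1/(14\alpha). \tag{7}$$
For every $\alpha\le1/2$ we also have
$$a_u^{(1)}\ge\eta a_0=\frac{3\beta a_0}{4-\beta}\ge\frac{36}{35}\quad\text{for internal }u. \tag{8}$$

**The invariant.** Round $0$ must push $s$. Let $\nu_u$ count the pushes of $u$ after that round. For an edge with $u\prec w$, say that it *points to* $u$ if $\nu_u=\nu_w$, and to $w$ otherwise. We claim that after every round,
$$\nu_u-\nu_w\in\{0,1\}\text{ on each edge with }u\prec w,\qquad Y_u=\beta\sum_{w:\ uw\text{ points to }u}P_{uw}a_w^{(\nu_w)}. \tag{9}$$
After round $0$, the leaves and $s$ have $Y=0$. An internal node has $Y_u=3\beta a_0P_{us}$, and its children have total weight $2P_{us}$. So (9) holds initially.

Call a node *ready* if all its edges point to it. Under (9), only ready nodes can be active:

- If $u\ne s$ is not ready, then $Y_u\le\frac34\beta a_0<1$.
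- If the edge $zs$ points to $s$, then every internal $u$ has $\nu_u\ge\nu_z=\nu_s+1$, and $s$ is ready. So if $s$ is not ready, then $Y_s\le\frac45\beta a_0<1$.

Ready nodes are pairwise nonadjacent, and a ready node has $Y_u=a_u^{(\nu_u+1)}$. Pushing it sets $Y_u=0$, reverses its edges, and adds $\beta P_{wu}a_u^{(\nu_u+1)}$ to each neighbor's residual $Y_w$. This preserves (9).

**Counting rounds.** Let $L=\max\{1,\lfloor1/(14\alpha)\rfloor\}\ge1/(28\alpha)$. We show that every internal node is pushed at least $L$ times.

If $\alpha\le1/14$, consider the earliest node among those with the smallest count. It is ready, and by (7) it is active as long as its count is below $L$. If $\alpha>1/14$, then $L=1$. The earliest unpushed internal node is ready, and it is active by (8).

By (9), the $k$-th pushes of the internal nodes occur in distinct rounds, in path order. The $(k+1)$-th push of the root comes after the $k$-th push of $s$, which comes after the $k$-th push of $z$. Hence, by (6),
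$$T\ge\frac{LN}5\ge\frac1{1050\,\alpha\epsilon}.\qquad\square$$

*Proof of Corollary 3.2.* The volume bound follows from (3). Since $X^*=\beta PX^*$ away from $s$, the maximum of $X^*$ is at $s$. Thus $f_u\le f_sd_u/N$. In $G$ we have $\sum_{u\ne s}d_u^2\le18N$, and therefore
$$\|f\|_2^4/\|f\|_4^4\le\big(\|f\|_2^2/f_s^2\big)^2\le(1+18/N)^2.\qquad\square$$

### B.2 Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Let $E^{(t)}=X^*-X^{(t)}\ge0$. Let $\xi^{(t)}$ be the part of $Y^{(t)}$ on inactive nodes, so that $0\le\xi^{(t)}<1$. Since $Y=E-\beta PE$, we have $Y\le E$ and
$$E^{(t+1)}=\beta PE^{(t)}+\xi^{(t)}.$$
This remains true after the run ends if we keep $X$ fixed. As $\|X^*\|_\infty\le1/(\alpha\epsilon)$, we get $\|E^{(t)}\|_\infty\le\beta^t/(\alpha\epsilon)+1/\alpha$. At $t=t_0$ this is at most $2/\alpha$. $\square$

*Proof of Proposition 4.3.* One round replaces $Y$ by $\min(Y,\theta)+\beta P(Y-\theta)_+$. So $Y$ stays nonnegative, and $\|(Y-\theta)_+\|_\infty$ shrinks by a factor $\beta$. If a phase starts with $\|Y\|_\infty\le4\theta$, it ends with $\|Y\|_\infty\le\theta+3e^{-2}\theta<2\theta$. The first phase starts in this way, so by induction all do, and the last ends with $Y<1$.

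The mass is at most $1/\epsilon$, so the nodes with $Y_u>\theta$ have volume at most $1/(\epsilon\theta)$. The total work is at most $\lceil2/\alpha\rceil\sum_\theta1/(\epsilon\theta)\le12/(\alpha\epsilon)$. Scanning the support of $Y$ at the start of a phase costs at most one plus the work so far. These costs also sum to $O(1/(\alpha\epsilon))$. $\square$

### B.3 Circuits in regular graphs

Fix $\alpha\le1/2$, $\omega\in(0,1]$ and $d\ge10^6/\omega^2$. Put
$$q=\lfloor d/48\rfloor,\qquad\sigma=\beta\omega q/d\in[\omega/100,\ \omega/48].$$

**The supply tree.** Let $U$ be the ball of radius $h\ge1$ around $s$ in the $d$-regular tree. Let $g$ solve $g=b+\beta Pg$ on $U$, with $g=0$ outside $U$. Its value at depth $i$ is
$$g_i=B\lambda^i(1-\rho^{h+1-i}),\qquad\rho=(d-1)\lambda^2,$$
where $B$ is determined by $b_s=g_0-\beta g_1$. By (4), $\rho$ and $\lambda$ are below $1/(d-1)$. Hence $b_s\le B\le2b_s$, and $g_h/b_s\in[\lambda^h/2,\,2\lambda^h]$.

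Define $\epsilon_h$ to be the value of $\epsilon$ at which $g_h=\omega q/4$, that is, $\beta g_h/d=\sigma/4$. Then
$$\frac{2\lambda^h}{\omega qd}\le\epsilon_h\le\frac{8\lambda^h}{\omega qd}. \tag{10}$$

**The gates.** Take a monotone circuit with at most $(d-1)^h/d^3$ gates, each with at most two successors. A gate is a constant input, an OR of one or two distinct predecessors, or an AND of two distinct predecessors.

Represent each gate by $q$ blocks of $q$ nodes, with consecutive blocks completely joined. Call the first block the *head*. Join the $i$-th head node to every node in the $i$-th block of each predecessor. Each gate node is thus completely joined to at most three blocks, which we call its *adjacent blocks*. It has at most two further edges, to heads of successors.

Give each gate node a bias
$$c_u=\begin{cases}1+\sigma/2&\text{in the head of a true input},\\1-3\sigma/2&\text{in the head of an AND gate},\\1-\sigma/2&\text{otherwise}.\end{cases}$$
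Join $u$ to $k_u$ leaves of $U$, where $k_u$ is an integer nearest to $4c_u/\sigma$, using each leaf at most once. We have $k_u\le500/\omega$. So a gate uses at most $d^3$ leaves, there are enough leaves, and no degree exceeds $d$.

**The padding.** Take a second copy of the graph built so far. For each missing edge at a node $u$, add a copy of $K_{d+1}$ with one edge removed. Join its two deficient nodes to $u$ and to the twin of $u$, respectively. The result is simple, connected and $d$-regular. All nodes added in this step are called *padding*.

**Lemma B.1.** *With $\epsilon=\epsilon_h$, every $\omega$-push run on this graph has these properties.*

1. *No node of a false gate is pushed, and every node of a true gate is pushed.*
2. *The first push in an OR gate occurs in a later round than the first push in one of its predecessors.*

*Proof.* **Upper bounds.** We show by induction on rounds that
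$$X=0\text{ on padding},\qquad X_u\in\{0\}\cup[\omega,\ \omega(1+4\sigma)]\text{ on gate nodes}. \tag{11}$$
Assume (11). Then $X\le2$ outside $U$. On $U$, the inequality $Y\ge0$ gives $X-g\le\beta P(X-g)$. The maximum principle yields $X\le g+2$ on $U$. Every padding node therefore has $Y\le\sigma/4+2/d<1$.

For a gate node $u$, let $I_u=\beta(PX)_u$, so that $Y_u=I_u-X_u$. Let $W_u$ be the part of $I_u$ contributed by adjacent blocks. Rounding gives $|k_u\sigma/4-c_u|\le\sigma/8$, and the choice of $d$ gives $(2k_u+4)/d\le\sigma/8$. Hence
$$I_u\le c_u+\sigma/4+W_u. \tag{12}$$
Each adjacent block contributes at most $\sigma(1+4\sigma)$. Since $\sigma\le1/48$,
$$I_u\le1+\tfrac34\sigma+3\sigma(1+4\sigma)\le1+4\sigma.$$
So a first push at $u$ has amount in $[\omega,\omega(1+4\sigma)]$. After it, $Y_u\le1+4\sigma-\omega<1$, and $u$ is not pushed again. This preserves (11).

**False gates stay silent.** Consider the first round in which a node $u$ of a given gate is pushed. Blocks of that gate contribute nothing to $W_u$ at this time, and $I_u\ge1$. By (12), the gate is not a false input. If it is an OR gate, some predecessor already contains a pushed node, which proves part 2. If it is an AND gate, then $u$ is in its head and both predecessors contain pushed nodes, because
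$$1-\tfrac32\sigma+\tfrac14\sigma+\sigma(1+4\sigma)<1.$$
By induction on rounds, only true gates contain pushed nodes.

**True gates are fully pushed.** The run ends by (3), and then $Y<1$. Thus $g-X\le\beta P(g-X)+1$ on $U$, while $g-X\le0$ outside $U$.

Let $\varphi$ equal $2(h+1-i)$ at depth $i$ of $U$, and $0$ outside. On $U$ it satisfies $\varphi-\beta P\varphi\ge2(d-2)/d\ge1$. The maximum principle gives $g-X\le\varphi$, so $X\ge g_h-2$ on the leaves. At the end of the run, every gate node therefore has
$$I_u\ge c_u-\sigma/4+W_u.$$
An unpushed node must end with $I_u<1$, and a fully pushed adjacent block contributes at least $\sigma$. So a node has been pushed in each of these cases:

- its bias is $1+\sigma/2$;
- its bias is $1-\sigma/2$ and one adjacent block is fully pushed;
- its bias is $1-3\sigma/2$ and two adjacent blocks are fully pushed.

Induction over the gates in topological order, and over the blocks within each gate, completes part 1. $\square$

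### B.4 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3, part 1.* By Proposition 4.2, each node is pushed at most $2/\alpha$ times after the first $t_0$ rounds. Only nodes with $X^*_u\ge1$ are ever pushed. It suffices to show that there are at most $4d\epsilon^{-\kappa}/\alpha$ such nodes.

On the infinite $d$-regular tree, the function with value $b_s\lambda^i/(1-\beta\lambda)\le\lambda^i/\epsilon$ at depth $i$ solves $X=b+\beta PX$. It is summable, because $(d-1)\lambda<\beta$. Summing it over the fibers of the covering map onto the graph gives a solution there, which must be $X^*$. Since $\min(1,\cdot)$ is subadditive,
$$\#\{u:X_u^*\ge1\}\le\sum_{i\ge0}2(d-1)^i\min(1,\lambda^i/\epsilon).$$
Let $R$ be the least integer with $\lambda^R\le\epsilon$, so that $(d-1)^R\le d\epsilon^{-\kappa}$. The terms with $i<R$ sum to at most $2(d-1)^R$. The others sum to at most $2(d-1)^R/\alpha$. $\square$

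*Proof of Theorem 3.3, part 2.* By (4) and (10), we have $\epsilon_1>d^{-3}$, $\epsilon_{h+1}\ge\epsilon_h/(8d)$ and $\epsilon_h\to0$. So the first $\epsilon_h$ that is at most $\epsilon'$ lies in the stated interval. Also $\epsilon_h\ge\lambda^h/d^2$, which gives
$$(d-1)^h=\lambda^{-\kappa h}\ge\epsilon_h^{-\kappa}/d^2.$$
Apply Lemma B.1 to a chain of $\lfloor(d-1)^h/d^3\rfloor$ gates, consisting of a true input followed by OR gates. All gates are pushed, and their first pushes occur in distinct rounds. $\square$

*Proof of Theorem 3.4.* Evaluating a monotone circuit with fan-in and fan-out at most two is P-complete under logspace reductions [9]. Given such a circuit, take the least $h$ for which Appendix B.3 applies, and let $v$ be a node of the output gate. By Lemma B.1, every run ends with $X_v=0$ if the circuit is false, and with $X_v\ge\omega$ if it is true.

The depth $h$ is logarithmic in the circuit size, and the graph can be written down in logarithmic space. The number $\epsilon_h$ comes from $h$ steps of a fixed rational recurrence, so it has $O(h)$ bits and is computable in logarithmic space too. The padding ensures $n\ge d(d-1)^h$, and so $1/\epsilon_h\le d^2(2d)^h\le n^2$.

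For membership in P, note that LocalGD takes at most $n^2/\alpha$ rounds by (3). Each round multiplies a common denominator of its entries by a constant, so exact simulation takes polynomial time. $\square$

### B.5 Proof of Theorem 4.1

**The graph.** Put $\Delta=24K^2$ and $m=2K$. Take $N$ complete $\Delta$-ary trees of height $m$, with leaf sets $L_1,\dots,L_N$. Join $L_i$ to $L_{i+1}$ by a $(\Delta/3)$-regular bipartite graph. Add a clique on $8K$ nodes, and join $s$ to every tree node and clique node. Finally, attach $\Delta/3$ pendant paths of length two to each node of each $L_i$.

Tree roots have degree $\Delta+1$, nodes of $L_1\cup L_N$ have degree $2\Delta/3+2$, and all other tree nodes have degree $\Delta+2$. Each tree has $K^{O(K)}$ nodes. So for $C$ large enough we can choose $N\ge\max\{15,\ 10K^{-CK}/\epsilon\}$ with
$$c:=\frac{\beta}{\epsilon d_s(\Delta+2)}\in\Big[\frac34,\frac45\Big].$$
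After round $0$, a neighbor $u$ of $s$ has $Y_u=c(\Delta+2)/d_u$. The active nodes are the clique and $L_1\cup L_N$, and the latter have $Y\in(1,6/5]$.

**The clique.** Its nodes have $Y^{(1)}=c(\Delta+2)/(8K)\ge2K$. While they are active and $s$ is not, this value is multiplied by $\beta(1-1/(8K))$ per round. So it is at least $K$ in rounds $1,\dots,m$, and each clique node has $X\le\Delta$ throughout.

**The trees.** We claim that up to round $N/10$, for $i\le N/2$, a node of height $j$ in tree $i$ or tree $N+1-i$ is pushed in round $i+j$ and in no other round. We also claim that $s$ and the pendant paths stay inactive after round $0$. The following estimates prove this by induction on rounds.

- *The next leaf set activates.* If one leaf set is pushed with amount $a\in[1,6/5]$, the next has $Y=c+\beta a\Delta/(3(\Delta+2))$, which lies in $(1,6/5]$.

- *The next height activates.* Let $\zeta=\beta\Delta/(\Delta+2)\ge1-1/(8K)$. The amounts at successive heights satisfy $c+\zeta a_{j-1}\le a_j\le1+a_{j-1}$. Hence $1<a_j\le j+2$.

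- *No tree node is pushed twice.* After its push, a leaf receives at most $3/5$ from the next leaf set and less than $1/10$ from its parent. Any other tree node receives at most $(m+2)/\Delta<1$.

- *The pendant paths stay inactive.* Their middle nodes receive at most $3/5$.

- *The source stays inactive.* At most $N/5$ trees contain a pushed node, and in each of them $\sum_uX_u\le2\Delta^m$. Since $d_s\ge N\Delta^m$, we get $Y_s\le2/5+8K\Delta/d_s<1$.

The root of tree $i$ is therefore pushed in round $i+m$, with amount
$$a_m\ge cm\zeta^m\ge\tfrac34\cdot2K\cdot\tfrac34>K.$$
Thus $\|Y^{(t)}\|_\infty\ge K$ is witnessed by the source at $t=0$, by the clique for $1\le t\le m$, and by a root for $m<t\le N/10$. $\square$
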